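# A SHORT PROOF OF SCREENING CONSISTENCY FOR SPARSE k-MEANS WITH ℓ₁ AND ℓ∞/ℓ₀ PENALTIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chang, Wang, Li and Xu (2018) showed that, for a Gaussian mixture with $\ln p=o(n)$, both $\ell_1$-k-means and $\ell_0$-k-means retain every relevant feature with probability tending to one. We derive both results from one deterministic inequality that removes the partition from the problem. What remains needs only a chi-square tail bound, a binomial tail bound and a variance calculation. The proof allows arbitrary correlation between features, weakens the signal conditions, and gives finite-sample bounds.

*Key words and phrases:* Basic inequality, Gaussian mixture, screening property, sparse k-means.

## 1. Introduction

When only a few of many features carry the group structure of a data set, a clustering method has to find the features along with the groups. Witten and Tibshirani (2010) did so by maximizing a weighted between-cluster sum of squares over partitions and weights, with the weights bounded in $\ell_1$ and $\ell_2$. This is $\ell_1$-k-means. Chang et al. (2018) bounded the weights in $\ell_0$ and $\ell_\infty$ instead, obtaining $\ell_0$-k-means. Their main results, Theorems 3 and 4, say that a global maximizer of either criterion asymptotically loses no relevant feature.

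Other work treats different estimators or different conclusions. The preprint of Chang et al. (2014) analyzes feature selection from the partition that maximizes the unweighted criterion. Sun, Wang and Fang (2012) and Raymaekers and Zamar (2020) study penalties on the cluster centers, and Zhang, Lange and Xu (2020) prove consistency of the centers for a feature-ranking method. Kim and Lim (2025) prove consistency of sparse k-means for bounded data, using Rademacher complexity to control the criterion uniformly. The only earlier proofs of the two screening theorems that we know of are in the online supplement to Chang et al. (2018). That supplement was not available to us, so we use nothing from it and make no line-by-line comparison with it.

The apparent difficulty is that the fitted partition is chosen from exponentially many candidates and can adapt to the noise. In this paper, we show that it need not be analyzed at all. No partition has a negative within-cluster sum of squares, and that of the true partition is at most the sum of the squared noise. These two facts force the fitted weights to nearly maximize a linear function in which no partition appears. There is then no union bound over partitions, no empirical process, and no estimate of the clustering error.

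The ingredients are classical. Comparing an optimizer with the truth is the "basic inequality" of least squares (van de Geer (2000)), and the soft-thresholded weight vector comes from Witten and Tibshirani (2010). Our linear function is a relative of the marginal variance screening of Johnstone and Lu (2009) and Azizyan, Singh and Wasserman (2013). Our contribution is to show that these suffice for the joint maximizer.

Section 2 states the inequality and the screening theorems. Section 3, which the proofs do not use, gives two examples that limit how the mixture can vary with $n$. Section 4 concludes. Complete proofs follow under Supplementary Materials.

## 2. Screening in the Sparse Clustering Framework

### 2.1. Existing framework

Let $\mathbf X=(x_{ij})\in\mathbb R^{n\times p}$ and $n\ge K\ge2$. For a partition $\mathcal C=\{C_1,\dots,C_K\}$ of the samples, put

$$
b_j(\mathcal C)=\frac1n\sum_{k=1}^K\frac1{|C_k|}\Big(\sum_{i\in C_k}x_{ij}\Big)^2
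=\frac1n\sum_{i=1}^n x_{ij}^2-\min_{c_1,\dots,c_K}\frac1n\sum_{k=1}^K\sum_{i\in C_k}(x_{ij}-c_k)^2. \tag{2.1}
$$

The two expressions agree because the minimum is attained at the cluster means. After division by $n$, problem (2.19) of Chang et al. (2018) is

$$
\max_{\mathcal C,\ \mathbf w\in\Omega}\ \mathbf w^\top\mathbf b(\mathcal C). \tag{2.2}
$$

The constraint sets for $\ell_1$-k-means and $\ell_0$-k-means are

$$
\Omega_1=\{\mathbf w\ge0:\|\mathbf w\|_2\le1,\ \|\mathbf w\|_1\le s\},\qquad
\Omega_0=\{\mathbf w\ge0:\|\mathbf w\|_\infty\le1,\ \|\mathbf w\|_0\le s\}.
$$

On both sets, $\|\mathbf w\|_1\le s$. It does not matter whether $\mathbf w\ge0$ is imposed: since $\mathbf b\ge0$, taking absolute values of maximizing weights gives a nonnegative maximizer with the same support.

**Data Generation Model:** The labels $z_1,\dots,z_n$ are i.i.d. with $\mathbb P(z_i=k)=\pi_k>0$ for $k=1,\dots,K$, and

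$$
x_{ij}=m_{ij}+\varepsilon_{ij},\qquad m_{ij}=\mu_{z_ij}.
$$

The rows of $(\varepsilon_{ij})$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the labels. The covariance $\Sigma$ is arbitrary subject to $\Sigma_{jj}=1$. The first $p^*\ge1$ features are relevant, and $\mu_{kj}=0$ for $j>p^*$. Write

$$
\theta_j=\sum_{k=1}^K\pi_k\mu_{kj}^2,\qquad
\sigma_1=\min_{j\le p^*}\theta_j>0,\qquad
\sigma_2=\max_{j\le p^*}\theta_j,\qquad
\pi_{\min}=\min_k\pi_k .
$$

Chang et al. (2018) also assume that the mixture has mean zero, which we do not need.

**Definition 1.** *Let $E$ be the event that every maximizer $(\widehat{\mathcal C},\widehat{\mathbf w})$ of (2.2) has $\widehat w_j\ne0$ for all $j\le p^*$. The screening consistent property (SCP) holds if $\mathbb P(E)\to1$ as $n\to\infty$.*

### 2.2. Removing the partition

Define the scores

$$
u_j=\frac1n\sum_{i=1}^n(x_{ij}^2-\varepsilon_{ij}^2)=\frac1n\sum_{i=1}^n(m_{ij}^2+2m_{ij}\varepsilon_{ij}). \tag{2.3}
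$$

Each $u_j$ is an average of i.i.d. variables with mean $\theta_j$, and $u_j$ is exactly zero when $j>p^*$. Let $A$ be the event that $\sum_i\varepsilon_{ij}^2\le2n$ for all $j\le p$.

**Lemma 1.** *We have $\mathbb P(A^c)\le p(2/e)^{n/2}$. On $A$, for $\Omega=\Omega_0$ or $\Omega_1$, every maximizer of (2.2) satisfies*

$$
\mathbf u^\top(\mathbf w-\widehat{\mathbf w})\le2s\qquad\text{for all }\mathbf w\in\Omega. \tag{2.4}
$$

To prove screening, it is therefore enough to check that dropping a relevant feature costs more than $2s$ in the linear function $\mathbf u^\top\mathbf w$.

### 2.3. Theory

Let $S(\boldsymbol\theta,\Delta)_j=\max(\theta_j-\Delta,0)$ denote soft thresholding, and set

$$
r(\Delta)=\frac{\|S(\boldsymbol\theta,\Delta)\|_1}{\|S(\boldsymbol\theta,\Delta)\|_2}
=\frac{\sum_{j\le p^*}(\theta_j-\Delta)}{\sqrt{\sum_{j\le p^*}(\theta_j-\Delta)^2}},\qquad 0\le\Delta\le\frac{\sigma_1}2 .
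$$

**Theorem 1.** *If $\Omega=\Omega_1$ and $r(\sigma_1/2)\le s<\sigma_1^2/(32\|\boldsymbol\theta\|_2)$, then*

$$
\mathbb P(E^c)\le p\Big(\frac2e\Big)^{n/2}+\frac{64\|\boldsymbol\theta\|_2^2}{n\pi_{\min}\sigma_1^2}. \tag{2.5}
$$

**Theorem 2.** *If $\Omega=\Omega_0$ and $p^*\le s<\sigma_1/24$, then*

$$
\mathbb P(E^c)\le p\Big(\frac2e\Big)^{n/2}+Ke^{-n\pi_{\min}/8}. \tag{2.6}
$$

These bounds contain the published results with their original constants.

**Corollary 1** (Chang et al. (2018), Theorems 3 and 4). *Fix $K$, $p^*$, the $\pi_k$ and the $\mu_{kj}$. Let $p$, $\Sigma$ and $s$ depend on $n$, with $\ln p=o(n)$.*

*(a) The SCP holds for $\Omega_1$ if*

$$
p^{*2}\le\frac{\sigma_1^4}{6400\,\sigma_2^3\ln K}\qquad\text{and}\qquad r(\sigma_1/2)\le s\le r(0). \tag{2.7}
$$

*(b) The SCP holds for $\Omega_0$, and also for $\Omega_1$, if*

$$
p^{*2}\le s^2\le\frac{\sigma_1^2}{192\,\sigma_2\ln K}. \tag{2.8}
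$$

*More generally, all parameters may depend on $n$, provided the last term of (2.5) tends to zero for $\Omega_1$, or that of (2.6) does for $\Omega_0$.*

Theorem 4 of Chang et al. (2018) concerns $\ell_0$-k-means but takes its notation from their Theorem 3, so part (b) covers both constraint sets.

For $\ell_0$-k-means, condition (2.8) asks that $\sigma_1\ge192\,s^2(\sigma_2/\sigma_1)\ln K$, whereas Theorem 2 asks only that $\sigma_1>24s$. With $K$ and the $\pi_k$ fixed, Theorem 2 puts no further limit on the growth of $p^*$, $s$ or the means.

## 3. Evaluation on Two Examples

When the mixture itself varies with $n$, some proviso like the one in Corollary 1 is necessary. In each example below, the mixture has mean zero, $\Sigma=I$, and the published inequalities hold, yet the SCP fails.

**Example 1 (a vanishing component):** Take $K=p=2$, $p^*=s=1$ and $\pi_1=n^{-2}$, with $\mu_{11}=80\sqrt{\pi_2/\pi_1}$ and $\mu_{21}=-80\sqrt{\pi_1/\pi_2}$. Then $\sigma_1=\sigma_2=6400$, so (2.7) and (2.8) hold.

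Label 1 appears with probability at most $1/n$, and $n\mu_{21}^2\to0$. Hence the law of $\mathbf X$ is within $o(1)$ of pure noise in total variation. Under pure noise, the variables $M_j=\max_{\mathcal C}b_j(\mathcal C)$, $j=1,2$, are i.i.d. without atoms. For either constraint set, $M_2>M_1$ forces $\widehat w_1=0$. Thus $\liminf\mathbb P(E^c)\ge1/2$.

**Example 2 (very unequal signals):** Take $\Omega=\Omega_1$, $K=4$, $\pi_k=1/4$, $p=p^*=3$ and $L=n^5$. Give the three features the component means

$$
2\sqrt L\,(1,-1,0,0),\qquad\sqrt{2L}\,(0,0,1,-1),\qquad\sqrt{L/n}\,(1,-1,1,-1).
$$

Then $\boldsymbol\theta=L(2,1,1/n)$. Let $s=r(0)=3/\sqrt5+O(1/n)$. The function $r$ is nonincreasing, because subtracting $\Delta$ lowers the mean of the entries and preserves their variance. Also $\sigma_1^4/\sigma_2^3=n/8$, so (2.7) holds for large $n$.

Inequalities (S.3) and (S.4) below give $\widehat{\mathbf w}\to(2,1,0)/\sqrt5$ in probability. Write $\mathbf b=\mathbf b(\widehat{\mathcal C})$. On $A$, (S.1) and (S.2) give $b_j-u_j\le2$ and $\widehat{\mathbf w}^\top(\mathbf b-\mathbf u)\ge0$, so $b_j=u_j+O_P(1)$ for $j=1,2$. If $q$ is the fraction of labels in $\{1,2\}$, it follows that

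$$
\mathbf b/L=(4q,\ 2(1-q),\ 0)+O_P(1/n).
$$

At $q=1/2$, the $\ell_1/\ell_2$ ratio of $(4q,2(1-q))$ equals $3/\sqrt5$ and has negative derivative. The event $q\le1/2-n^{-1/2}$ has limiting probability $\Phi(-2)>0$. On that event, apart from a set of probability $o(1)$, we have $b_1>b_2>b_3$ and the $\ell_1/\ell_2$ ratio of $S(\mathbf b,b_3)$ exceeds $s$. The ratio of $S(\mathbf b,b_2)$ is $1$, so $\mathbf y=S(\mathbf b,\tau)$ has ratio $s$ for some $\tau\in(b_3,b_2)$. Every $\mathbf w\in\Omega_1$ then satisfies

$$
\mathbf b^\top\mathbf w\le\|\mathbf y\|_2+\tau s-(\tau-b_3)w_3,
$$

while $\mathbf y/\|\mathbf y\|_2$ attains $\|\mathbf y\|_2+\tau s$. Hence $\widehat w_3=0$, and the SCP fails.

## 4. Conclusion and Future Work

Both sparse k-means methods screen for the same reason: on any one feature, no partition improves on the true partition by more than that feature's squared noise. This reduces the two theorems of Chang et al. (2018) to statements about a linear function of the weights.

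As in that paper, the results concern global maximizers. The proof uses optimality only to compare the fitted objective with its value at the true partition and one weight vector. It would be useful to know when the alternating algorithm reaches that value, since the same conclusions would then hold for its output.

## Supplementary Materials

### S1. Proof of Lemma 1

Each $\sum_i\varepsilon_{ij}^2$ is $\chi^2_n$, whatever the correlation between features. By Markov's inequality,

$$
\mathbb P(\chi_n^2>2n)\le e^{-n/2}\,\mathbb E e^{\chi_n^2/4}=(2/e)^{n/2}.
$$

Summing over $j$ bounds $\mathbb P(A^c)$.

Let $\mathcal C^*$ be the partition by labels. If some label is unused, split blocks until there are $K$ of them. In either case, $m_{ij}$ is constant in $i$ on each block. Using these constants as the $c_k$ in (2.1) gives $b_j(\mathcal C^*)\ge u_j$. For any $\mathcal C$, discarding the nonnegative minimum in (2.1) gives $b_j(\mathcal C)\le u_j+n^{-1}\sum_i\varepsilon_{ij}^2$. So, on $A$,

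$$
u_j\le b_j(\mathcal C^*)\quad\text{and}\quad b_j(\mathcal C)\le u_j+2\qquad\text{for all }j\text{ and }\mathcal C. \tag{S.1}
$$

The weights are nonnegative and $\|\widehat{\mathbf w}\|_1\le s$. Hence, for every $\mathbf w\in\Omega$,

$$
\mathbf w^\top\mathbf u\le\mathbf w^\top\mathbf b(\mathcal C^*)\le\widehat{\mathbf w}^\top\mathbf b(\widehat{\mathcal C})\le\widehat{\mathbf w}^\top\mathbf u+2s. \tag{S.2}
$$

∎

### S2. Proof of Theorem 1

Since $s\ge r(\sigma_1/2)\ge1$ and $\|\boldsymbol\theta\|_2\ge\sigma_1$, the hypothesis gives $\sigma_1>32$. For $j\le p^*$ we thus have $4\theta_j\le\theta_j^2$, and also $\mu_{kj}^2\le\theta_j/\pi_{\min}$. By (2.3),

$$
n\operatorname{Var}(u_j)=\sum_k\pi_k\mu_{kj}^4+4\theta_j-\theta_j^2\le\frac{\theta_j^2}{\pi_{\min}},
\qquad\text{so}\qquad
\mathbb E\|\mathbf u-\boldsymbol\theta\|_2^2\le\frac{\|\boldsymbol\theta\|_2^2}{n\pi_{\min}}. \tag{S.3}
$$

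By Markov's inequality and Lemma 1, it suffices to show that $E$ occurs whenever $A$ occurs and $\|\mathbf u-\boldsymbol\theta\|_2\le\sigma_1/8$.

The function $r$ is continuous, so there is a smallest $\Delta\in[0,\sigma_1/2]$ with $r(\Delta)\le s$. Either $\Delta=0$ or $r(\Delta)=s$, and in both cases $\Delta r(\Delta)=\Delta s$. Put

$$
\mathbf v=S(\boldsymbol\theta,\Delta),\qquad R=\|\mathbf v\|_2\le\|\boldsymbol\theta\|_2,\qquad\mathbf w=\mathbf v/R\in\Omega_1,\qquad d=\|\mathbf w-\widehat{\mathbf w}\|_2 .
$$

We have $\theta_j\le v_j+\Delta$ for all $j$, with equality on the support of $\mathbf w$. Therefore $\boldsymbol\theta^\top\mathbf w=R+\Delta s$ and $\boldsymbol\theta^\top\widehat{\mathbf w}\le R\,\mathbf w^\top\widehat{\mathbf w}+\Delta s$. Using $\|\widehat{\mathbf w}\|_2\le1=\|\mathbf w\|_2$, then these two relations, and then (2.4) with the Cauchy–Schwarz inequality, we get

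$$
\frac{Rd^2}2\le R(1-\mathbf w^\top\widehat{\mathbf w})\le\boldsymbol\theta^\top(\mathbf w-\widehat{\mathbf w})\le2s+\|\mathbf u-\boldsymbol\theta\|_2\,d. \tag{S.4}
$$

If $\widehat w_j=0$ for some $j\le p^*$, then $Rd\ge v_j\ge\sigma_1/2$, and (S.4) gives

$$
2s\ge d\Big(\frac{Rd}2-\frac{\sigma_1}8\Big)\ge\frac{\sigma_1}{2R}\cdot\frac{\sigma_1}8\ge\frac{\sigma_1^2}{16\|\boldsymbol\theta\|_2}.
$$

This contradicts the upper bound on $s$. ∎

### S3. Proof of Theorem 2

Chernoff's binomial bound states that $\mathbb P\{\mathrm{Bin}(n,\pi)<n\pi/2\}\le e^{-n\pi/8}$. So, outside an event whose probability is at most the right side of (2.6), $A$ occurs and each label $k$ appears at least $n\pi_k/2$ times.

Now use $m^2+2m\varepsilon\ge m^2/2-2\varepsilon^2$ in (2.3). Since $s\ge p^*\ge1$, every $j\le p^*$ has

$$
u_j\ge\frac{\theta_j}4-4>6s-4\ge2s .
$$

Take $\mathbf w\in\Omega_0$ to be the indicator of $\{1,\dots,p^*\}$. As $u_j=0$ for $j>p^*$, (2.4) reads

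$$
\sum_{j\le p^*}u_j(1-\widehat w_j)\le2s .
$$

Every term is nonnegative, and a term with $\widehat w_j=0$ would by itself exceed $2s$. Hence $E$ occurs. ∎

### S4. Proof of Corollary 1

Since $\ln p=o(n)$, we have $p(2/e)^{n/2}\to0$. The last terms of (2.5) and (2.6) tend to zero for a fixed mixture, and by assumption otherwise. It remains to check the conditions on $s$.

(a) From (2.7), $p^*\ge1$ and $\sigma_1\le\sigma_2$, we get $\sigma_2\ge6400\ln K$, so $\sigma_2\ln K\ge1$. Taking square roots in (2.7) now gives $\sigma_1^2\ge80p^*\sigma_2$. Since $s\le r(0)$,

$$
s\|\boldsymbol\theta\|_2\le\|\boldsymbol\theta\|_1\le p^*\sigma_2\le\sigma_1^2/80,
$$

and Theorem 1 applies.

(b) Since $192\ln2>133$, (2.8) gives $\sigma_1\ge\sigma_1^2/\sigma_2>133s^2>24s$, so Theorem 2 applies to $\Omega_0$. Moreover, $r(\sigma_1/2)\le\sqrt{p^*}\le s$ and

$$
s\|\boldsymbol\theta\|_2\le s\sqrt{p^*}\,\sigma_2\le s^2\sigma_2<\sigma_1^2/133,
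$$

so Theorem 1 applies to $\Omega_1$. ∎
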